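# A short proof of the termination criterion for the invariant polytope algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guglielmi and Protasov characterized finite termination of their algorithm for the joint spectral radius by two conditions: the candidate product is dominant, and its leading eigenvalue is unique and simple. We give a short elementary proof. A determinant estimate shows that vertices far apart along a surviving branch are uniformly separated in space, so all branches have bounded length. The same scheme proves the criterion for the lower spectral radius. One clause of the original statement, the necessity of the eigenvalue condition in the nonnegative version of the algorithm, is false. We give a counterexample and a corrected statement.

**AMS subject classification:** 15A60, 15A18, 15B48.

## 1. Introduction and background

The joint and lower spectral radii of a family $\mathcal M=\{A_1,\dots,A_m\}$ of $d\times d$ matrices are the fastest and the slowest growth rates of its products:
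$$
\widehat\rho(\mathcal M)=\lim_{k\to\infty}\max_{|B|=k}\|B\|^{1/k},\qquad
\check\rho(\mathcal M)=\lim_{k\to\infty}\min_{|B|=k}\|B\|^{1/k}.
$$
Here $|B|$ is the length of the product $B$. The first quantity goes back to Rota and Strang [12]. It can be computed exactly by guessing an optimal product $\Pi$ and certifying the guess with an invariant polytope [9, 7]. Guglielmi and Protasov [5] developed this idea into Algorithms (R), (C) and (P), for the real, complex and nonnegative cases, and Algorithm (L), for the lower spectral radius. Their main theoretical result [5, Theorem 4] and its counterpart [5, Theorem 7] describe when these algorithms terminate.

The sufficiency proof in [5] follows the Small CPE Theorem of Guglielmi, Wirth and Zennaro [7]. It needs all products to be bounded, which comes from the Berger–Wang formula [1] and the non-defectivity of irreducible families. It then takes an infinite surviving branch, extracts limit points and limit operators, and applies dominance repeatedly in the closure of the semigroup. The extension to several dominant products [6] uses the same boundedness, an eigenvalue perturbation estimate and a lemma on overlapping periodic words. The versions in [2, 3] refer to the earlier proof. For Algorithm (L), the proof in [5] also needs the existence of an invariant antinorm.

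Our proof dispenses with these tools. One scalar inequality bounds all products and forbids a fixed word $\Pi^r$ along surviving branches. Every long piece $C$ of a branch then has $\rho(C)\le q<1$, so $|\det(I-C)|\ge(1-q)^d$. This keeps the two ends of the piece apart, and comparing volumes finishes the proof.

Several ideas are borrowed. The rank-one limit in Lemma 3 is the device behind the stopping test of [5, Lemma 1]; see also the proof of [6, Theorem 2]. The principle that one bounded functional bounds an irreducible semigroup appears in [11]. Playing a near-return of a trajectory against dominance is the idea of [7, 5], and the determinant estimate by which we do it is familiar from perturbation theory [4]. The necessity of dominance is proved along the lines of [5].

The results are as follows.

1. We prove the criterion in full for (R) and (C), with an explicit bound on the number of steps.
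2. For (P) we prove sufficiency and the necessity of dominance. The remaining assertion of [5, Theorem 4] is false, and we correct it.
3. We prove the criterion in full for (L).

Section 2 describes the algorithms, Section 3 contains the main proof, and Section 4 treats the lower spectral radius. Section 5 gives two examples. The Appendix deals with real matrices having a conjugate pair of leading eigenvalues.

Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm, and $\rho$ is the spectral radius. An eigenvalue of maximal modulus is called *leading*. It is *unique and simple* if all other eigenvalues, counted with algebraic multiplicity, have smaller modulus. The terms "power", "subword" and "cyclic permutation" refer to products as words. The empty word is the identity matrix. Inequalities between vectors or matrices are entrywise.

## 2. Computing the joint spectral radius: Algorithms (R), (C) and (P)

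### 2.1. Description of the algorithms

The candidate $\Pi=A_{b_n}\cdots A_{b_1}$ is not a power of a shorter word, and the family is scaled so that $\rho(\Pi)=1$. Extend $(b_j)$ to an $n$-periodic sequence on $\mathbb Z$. Its periods form a subgroup of $\mathbb Z$ containing $n$. Since $\Pi$ is not a proper power, *every period is a multiple of $n$*. In particular, the cyclic permutations $\Pi_i=A_{b_{i+n-1}}\cdots A_{b_i}$, $1\le i\le n$, are distinct words.

Choose $v$ with $\|v\|=1$ and $\Pi v=\lambda v$, where $|\lambda|=1$. The *root* consists of the points $v_1=v$ and $v_{i+1}=A_{b_i}v_i$, $1\le i<n$. Thus $A_{b_n}v_n=\lambda v$.

The algorithms differ in the ambient set $X$ and in the hull $H(\mathcal V)$ of a finite set $\mathcal V\subset X$.

**Cases (R) and (C).** Here $X=\mathbb K^d$, with $\mathbb K=\mathbb R$ and $\mathbb K=\mathbb C$ respectively, and $\lambda\in\mathbb K$, $v\in X$. The family is irreducible: it has no common invariant subspace of $X$ other than $\{0\}$ and $X$. The hull is
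$$
H(\mathcal V)=\Big\{\sum_{u\in\mathcal V}t_uu\ :\ t_u\in\mathbb K,\ \sum|t_u|\le1\Big\}.
$$

**Case (P).** Here $X=\mathbb R^d_+$, the matrices are nonnegative, $\lambda=1$ and $v\in X$. Irreducibility is required only with respect to coordinate subspaces. The hull is
$$
H(\mathcal V)=\Big\{x\ :\ 0\le x\le\sum_{u\in\mathcal V}t_uu\ \text{ for some } t_u\ge0,\ \sum t_u\le1\Big\}.
$$

**Initialization.** The initial vertices are the points of the root.

**Step $k\ge1$.** Step 1 tests the points $A_av_i$ with $a\ne b_i$. Step $k\ge2$ tests the points $Au$, where $A\in\mathcal M$ and $u$ was found alive at step $k-1$. The order of the tests is arbitrary.

Let $\mathcal V$ be the set of vertices collected so far. A tested point is *dead* if it lies in $\theta H(\mathcal V)$ for some $0<\theta<1$. Otherwise it is *alive* and is added to $\mathcal V$. As in [5], a point with Minkowski functional exactly $1$ is alive, even if it is already a vertex.

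**Termination.** The algorithm *terminates* at the first step that finds no alive point.

The optional stopping test of [5] is discussed in Remark 2.

### 2.2. Elementary properties

Each hull is convex and compact, contains $0$, and is unchanged by multiplication by $\lambda$. Directly from the definitions, for every product $B$ and every $\theta>0$,
$$
B\mathcal V\subset\theta H(\mathcal W)\quad\Longrightarrow\quad BH(\mathcal V)\subset\theta H(\mathcal W).\tag{1}
$$
Let $P_k$ be the hull of the vertices after step $k$, with $P_0$ the hull of the root. If $u$ is a vertex after step $k-1$ and $A\in\mathcal M$, then $Au$ is tested by step $k$, or lies in the root, or equals $\lambda v$. Hence
$$
AP_{k-1}\subset P_k,\qquad A\in\mathcal M.\tag{2}
$$
In particular, $Bv\in P_k$ whenever $|B|\le k$. Put $\mathbb B=\{x\in X:\|x\|\le1\}$.

**Lemma 1.** *For every nonzero $x\in X$, the hull of $\{Bx:|B|<d\}$ contains $\varepsilon\mathbb B$ for some $\varepsilon>0$.*

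*Proof.* Let $E_j$ be the linear span of the hull of $\{Bx:|B|\le j\}$. In case (P) it is a coordinate subspace. By (1), $AE_j\subset E_{j+1}$ for all $A\in\mathcal M$. By irreducibility, the spaces $E_j$ therefore increase strictly until they fill the whole space, and so $\dim E_{d-1}=d$. A hull of either kind that spans the space contains a neighbourhood of $0$ in $X$. $\square$

## 3. The termination criterion for Algorithms (R), (C) and (P)

**Definition 1** [5]. The product $\Pi$ is *dominant* if there is $q\in(0,1)$ such that $\rho(C)\le q$ for every word $C$ that is not a power of any $\Pi_i$.

**Theorem 1.** *Each of Algorithms (R) and (C) terminates if and only if $\Pi$ is dominant and its leading eigenvalue is unique and simple. For Algorithm (P), these two conditions are sufficient, and dominance is necessary.*

Theorem 4 of [5] also asserts that the eigenvalue condition is necessary for (P). Example 1 refutes this, and Remark 1 gives a replacement.

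### 3.1. Auxiliary results

We need one lemma for each direction.

**Lemma 2.** *Suppose the algorithm terminates at step $k$, and put $P=P_k$ and $N=n+k$. There is $\theta\in(0,1)$ such that $C^Nu\in\theta P$ for every vertex $u$ and every nonempty word $C$, unless, for some $i$, we have $u=v_i$ and $C$ is a power of $\Pi_i$.*

*Proof.* The dead points are finite in number, so they all lie in $\theta P$ for one $\theta\in(0,1)$. By (2), the family maps $P$ into itself, and likewise $\theta P$. The images of an alive point are tested at the next step, and step $k$ finds nothing alive. So a trajectory starting at a tested point meets a dead point within $k$ letters. Therefore
$$
Wz\in\theta P\quad\text{for every tested point $z$ and every word $W$ with $|W|\ge k$}.\tag{3}
$$
This settles the vertices outside the root.

Let $u=v_i$, and compare the words $C^n$ and $\Pi_i^{|C|}$, which have equal length. If they coincide, then $|C|$ is a period of $(b_j)$, hence a multiple of $n$, and $C$ is a power of $\Pi_i$. If they differ, then at the first difference from the right the trajectory of $v_i$ reaches a point $\lambda^sA_av_j$ with $a\ne b_j$. The point $A_av_j$ is tested, and at least $k$ letters of $C^N$ remain, so (3) applies. $\square$

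If $\lambda$ is unique and simple, let $w$ be defined by $w^T\Pi=\lambda w^T$ and $w^Tv=1$. Then
$$
\Pi^r-\lambda^rvw^T\to0\qquad(r\to\infty).\tag{4}
$$
In case (P) this shows that $w\ge0$.

The transposed family is also irreducible, as one sees by taking annihilators. Fix $\varepsilon>0$ that serves in Lemma 1 both for $(\mathcal M,v)$ and for $(\mathcal M^T,w)$, and put $M=\varepsilon^{-2}$.

**Lemma 3.** *Let $\Pi$ be dominant, with a unique and simple leading eigenvalue. Then*
$$
|w^TBv|\le q\quad\text{for every word $B$ that is not a power of $\Pi$},\tag{5}
$$
*and $\|B\|\le M$ for every word $B$.*

*Proof.* Suppose that $\Pi^rB$, with $r\ge1$, is a power of $\Pi_i$. Its $n$ leftmost letters show that $\Pi_i=\Pi$, so $B$ is a power of $\Pi$. For every other $B$, dominance, (4) and the continuity of the spectral radius give
$$
|w^TBv|=\rho(vw^TB)=\lim_{r\to\infty}\rho(\Pi^rB)\le q .
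$$
For powers of $\Pi$ we have $|w^TBv|=1$. Hence $|y^TBx|\le1$ for all words $B,C,D$, where $x=Dv$ and $y=C^Tw$. This inequality passes to the hulls of such vectors, so it holds for all $x,y\in\varepsilon\mathbb B$. Finally, $\|B\|=\max_{x,y\in\mathbb B}|y^TBx|$; in case (P) this holds because $B\ge0$. $\square$

### 3.2. Proof of Theorem 1

*Necessity.* If a bounded set $S$ spans the space and $TS\subset\theta S$, then $\|T^j\|=O(\theta^j)$, and so $\rho(T)\le\theta$. We use this twice.

Take $P$, $N$ and $\theta$ from Lemma 2. The polytope $P$ contains the orbit of $v$, so it spans the space by Lemma 1. If $C$ is not a power of any $\Pi_i$, then Lemma 2 and (1) give $C^NP\subset\theta P$. Hence $\rho(C)\le\theta^{1/N}$, and $\Pi$ is dominant.

Since the words $\Pi_i$ are distinct, Lemma 2 also gives $\Pi^Nu\in\theta P$ for every vertex $u\ne v$. In cases (R) and (C) it follows that
$$
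\Pi^NP\subset E+\theta P,\qquad E=\mathbb Kv.\tag{6}
$$
So the operator induced by $\Pi$ on $\mathbb K^d/E$ has spectral radius at most $\theta^{1/N}<1$. Its eigenvalues are those of $\Pi$ with one copy of $\lambda$ removed. Thus $\lambda$ is unique and simple.

*Sufficiency.* Suppose that step $k\ge d$ finds an alive point. We bound $k$.

Tracing this point back to the root gives a branch $x_1,\dots,x_k$, where $x_j$ is alive at step $j$ and $x_{j+1}$ is its image under one letter. We have $x_j=B_jv$, where $B_j$ ends on the right with a word $A_aA_{b_{i-1}}\cdots A_{b_1}$ such that $a\ne b_i$. So $B_j$ is not a power of $\Pi$, and Lemma 3 gives
$$
|w^Tx_j|\le q,\qquad\|x_j\|\le M.\tag{7}
$$
Put $\delta=(1-q)\varepsilon$. Then
$$
\operatorname{dist}(x_j,\,qP_0)\ge\delta\qquad(d\le j\le k).\tag{8}
$$
Indeed, $P_{d-1}$ is convex and contains both $P_0$ and $\varepsilon\mathbb B$. If $x_j=y+z$ with $y\in qP_0$ and $\|z\|<\delta$, then $x_j\in(q+\|z\|/\varepsilon)P_{d-1}$, and $x_j$ would be dead. In case (P), use here that $x_j\le y+z^+$, where $z^+$ is the positive part of $z$. Since $0\in P_0$, (8) also gives $\|x_j\|\ge\delta$.

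*A forbidden word.* By (4), fix $r\ge1$ with $\|\Pi^r-\lambda^rvw^T\|<\delta/M$. By (7), the point $\Pi^rx_j$ is at distance less than $\delta$ from $\lambda^r(w^Tx_j)v\in qP_0$. By (8), the word read along the branch from $x_d$ onwards therefore has no subword $\Pi^r$.

*Separation.* Put $L=(r+1)n$. Let $d\le i$ and $i+L\le j\le k$, and let $C$ be the word leading from $x_i$ to $x_j$. Every power of a cyclic permutation of $\Pi$ of length at least $L$ contains $\Pi^r$. So $C$ is not such a power, and $\rho(C)\le q$. Consequently
$$
|\det(I-C)|\ge(1-q)^d .
$$
The left side is the product of the $d$ singular values of $I-C$, each of which is at most $1+M$. This bounds the smallest one from below, and
$$
\|x_i-x_j\|=\|(I-C)x_i\|\ \ge\ \eta:=\frac{(1-q)^d\,\delta}{(1+M)^{d-1}}.
$$
Thus the open balls of radius $\eta/2$ about $x_d,x_{d+L},x_{d+2L},\dots$ are disjoint. They lie in a ball of radius $M+\eta/2$ in a space of real dimension at most $2d$. Comparing volumes gives
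$$
k<d+L\,(1+2M/\eta)^{2d}.
$$
Hence the algorithm terminates. $\square$

**Remark 1.** In case (P), let $E$ be the coordinate subspace given by the support of $v$. It is invariant under $\Pi$. If the algorithm terminates, every $x\in\Pi^NP$ satisfies $0\le x\le v+y$ for some $y\in\theta P$. Setting the coordinates of $x$ on the support of $v$ to zero gives a point of $\theta P$. So the inclusion in (6) holds with this $E$, and *all leading eigenvalues of $\Pi$, with their multiplicities, belong to $\Pi|_E$*. In particular, the eigenvalue clause of [5] is true for (P) whenever this submatrix is primitive.

**Remark 2.** When $\lambda$ is unique and simple, the algorithms of [5] include a stopping test. It can abort the run only if $|w_i^Tz|>1$ for a tested point $z$, where $w_i^T=\lambda^{-1}w^TA_{b_n}\cdots A_{b_i}$ is the normalized left eigenvector of $\Pi_i$. This number has the form $|w^TBv|$, so by Lemma 3 the test never fires for a dominant product. A run that is not aborted is unaffected by the test. So Theorem 1 holds with or without it.

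For a real family, a nonreal leading eigenvalue is never unique in the literal sense. One may then store each vertex together with its conjugate (cf. [8]), that is, use the complex hull of $\mathcal V\cup\overline{\mathcal V}$. We call this the *conjugate version* of (C).

**Proposition 1.** *Let $\mathcal M$ be real and irreducible over $\mathbb R$, and let $\lambda\notin\mathbb R$. If the conjugate version terminates, then $\Pi$ is dominant, and $\lambda,\bar\lambda$ are simple and are its only leading eigenvalues. The converse holds if $\lambda$ is not a root of unity.*

See the Appendix for the proof. Example 2 shows that the last restriction cannot be dropped. A similar distinction between rational and irrational arguments occurs for Barabanov norms [10].

## 4. The lower spectral radius: the criterion for Algorithm (L)

Let $\mathcal M$ be nonnegative and *eventually positive*: for some $s\ge1$, all products of length at least $s$ are positive. Keep the normalization $\rho(\Pi)=1$. The matrix $\Pi$ is primitive, so the Perron–Frobenius theorem gives (4) with $\lambda=1$ and $v,w>0$. No matrix of the family has a zero row, so all points $Bv$ are positive.

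Algorithm (L) is the algorithm of §2.1 with the hull $H(\mathcal V)=\operatorname{co}(\mathcal V)+\mathbb R^d_+$. A tested point is now dead if it lies in $\theta H(\mathcal V)$ for some $\theta>1$. Properties (1) and (2) still hold.

**Definition 2** [5]. The product $\Pi$ is *under-dominant* if there is $p>1$ such that $\rho(C)\ge p$ for every word $C$ that is not a power of any $\Pi_i$.

**Theorem 2.** *For an eventually positive family, Algorithm (L) terminates if and only if $\Pi$ is under-dominant.*

*Proof. Necessity.* Lemma 2 holds with $\theta>1$, by the same proof. So if $C$ is not a power of any $\Pi_i$, then $C^{Nj}v\in\theta^jP$ for all $j$. The set $P$ is closed and does not contain $0$. Hence $\rho(C)\ge\theta^{1/N}$.

*Sufficiency.* The limit in the proof of Lemma 3 now gives $w^TBv\ge p$ unless $B$ is a power of $\Pi$, in which case $w^TBv=1$. So the stopping test of [5], which here looks for such a value below $1$, never fires.

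Take a branch $x_1,\dots,x_k$ of alive points. Then $w^Tx_j\ge p$. Also, no $x_j$ satisfies $x_j>v$, since such a point is dead. Fix $r\ge1$ with $\Pi^r>p^{-1}vw^T$. Then $\Pi^rx_j>v$, so the word of the branch has no subword $\Pi^r$.

Put $L=(r+1)n$. As before, $j\ge i+L$ implies $x_j=Cx_i$ with $\rho(C)\ge p$. Since $x_i>0$, the inequality $Cx_i<px_i$ would force $\rho(C)<p$. So some coordinate of $x_j$ is at least $p$ times the same coordinate of $x_i$. With logarithms taken entrywise, this means
$$
\|\log x_j-\log x_i\|\ge\log p .
$$

It remains to bound the vectors $\log x_j$ for $j\ge s$. Let $\kappa$ be the ratio of the largest to the smallest entry among all products of length $s$. The point $x_j$ is the image of a positive vector under such a product, so its coordinates differ by a factor of at most $\kappa$. One coordinate is at most $1$, because $x_j>v$ fails. One is at least $1/\|w\|_1$, because $w^Tx_j\ge1$. So all coordinates lie in $[(\kappa\|w\|_1)^{-1},\kappa]$.

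The separated points $\log x_s,\log x_{s+L},\dots$ thus lie in a fixed cube, which bounds $k$. $\square$

## 5. Illustrative examples

**Example 1. The eigenvalue condition is not necessary for (P).** Let
$$
A_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad A_2=\begin{pmatrix}1/2&0\\0&0\end{pmatrix},\qquad\Pi=A_1 .
$$
The matrices have no common eigenvector, so the family is irreducible. The vector $v$ is proportional to $(1,1)^T$. The only point tested at step 1 is $A_2v\le v/2$, which is dead. So Algorithm (P) terminates, although both $1$ and $-1$ are leading eigenvalues of $\Pi$.

Simplicity can fail as well. Take $\Pi=A_1=I$, let all entries of $A_2$ equal $1/4$, and start from the same $v$.

**Example 2. Roots of unity in the conjugate version.** Let
$$
A_1=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad A_2=\frac34\begin{pmatrix}1&1\\0&0\end{pmatrix},\qquad\Pi=A_1 .
$$
A product with $j\ge1$ factors $A_2$ has rank one and trace $\pm(3/4)^j$, so $\Pi$ is dominant. Here $\lambda=\mathrm i$, the vector $v$ equals $(1,-\mathrm i)^T/\sqrt2$, and $A_2v=\frac38(1-\mathrm i)(v+\bar v)$. In the norm with unit ball $P_0$, the point $A_2v$ has norm $3\sqrt2/4>1$.

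Suppose the conjugate version terminates. A vertex $u$ of maximal norm then has norm greater than $1$, so $u\ne v$. Lemma 2 holds for this hull with the same proof. It gives $u=\Pi^{4N}u\in\theta P$, which contradicts maximality.

## 6. Appendix

*Proof of Proposition 1.* The matrices are real, so (1), (2) and Lemma 2 hold for the conjugate hull. Lemma 1 holds too, because each $E_j$ is now the complexification of a real subspace. Necessity follows as in §3.2, with $E=\operatorname{span}\{v,\bar v\}$ in (6).

For the converse, define $w$ as before, and put $Q_\mu=\mu vw^T+\bar\mu\bar v\bar w^T$ for $|\mu|=1$. In place of (4) we have $\Pi^r-Q_{\lambda^r}\to0$. Since $\lambda$ is not a root of unity, every $Q_\mu$ is a limit of powers of $\Pi$. As in Lemma 3, this gives $\rho(Q_\mu B)\le q$ whenever $B$ is not a power of $\Pi$.

For such a word $B$, put $\alpha=w^TBv$ and $\beta=\bar w^TBv$, and choose $\mu$ with $\mu\alpha=|\alpha|$. In the basis $v,\bar v$, the restriction of $Q_\mu B$ to $E$ has the matrix
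$$
\begin{pmatrix}|\alpha|&\mu\bar\beta\\ \bar\mu\beta&|\alpha|\end{pmatrix},
$$
with eigenvalues $|\alpha|\pm|\beta|$. So $|\alpha|+|\beta|\le q$, which replaces (5). It implies $Q_{\lambda^r}Bv\in qP_0$ for all $r$.

For powers of $\Pi$ we have $|\alpha|=1$ and $\beta=0$. Thus $|y^TBx|\le1$ for all words $B$, all $x\in\{v,\bar v\}$ and all $y\in\{w,\bar w\}$. The bound $\|B\|\le M$ follows as in Lemma 3. The sufficiency proof of §3.2 now applies with $Q_{\lambda^r}$ in place of $\lambda^rvw^T$. $\square$
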